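\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}

\title{\bf The price of continuity in the stabilization of nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systems that violate Brockett's condition can often be stabilized by time-varying or dynamic feedback. This paper studies how much optimality is lost in doing so. It considers all controllers whose trajectories depend continuously on the initial state and converge locally uniformly. For driftless systems with $m$ independent inputs and $n>m$ states, whose vector fields and first brackets span the state space, the best worst-case ratio of the $L^1$ control effort to the optimal effort near the origin is shown to be exactly $\sqrt m$ if $n=m(m+1)/2$, and exactly $\sqrt2$ if $n\le m+2$. The first case contains Brockett's canonical systems and the second contains the unicycle. For the energy needed to reach the origin at a user-defined time, the factors are $m$ and $2$. The bounds are approached by memoryless feedback derived from a concave time-varying objective function. A strictly positive gap is also proved for regular nonholonomic systems of any step, and for input-affine systems with drift that violate Brockett's condition, provided that the cost is strongly convex in the input and the value function is semiconcave away from the origin.
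\end{abstract}

\section{INTRODUCTION}

The subject of this paper is the cost of steering the input-affine system
\begin{equation}\label{eq:sys}
 \dot x=f(x)+g(x)u,\qquad x(0)=\xi,
\end{equation}
to the origin. Here $x\in\R^n$, $u\in\R^m$, the maps $f$ and $g$ are continuously differentiable, and $f(0)=0$.

Schmidt, G\"ohrt and Streif \cite{SGS}, building on \cite{Faz}, generate the input by a tracking system
\begin{equation}\label{eq:tracking}
 \dot u=F(u,x,t),\qquad u(0)=\kappa(\xi),
\end{equation}
which reaches the minimizer of a time-varying objective function in fixed time. Their motivation is the extra cost of a non-optimal input. They assume a smooth Lyapunov function, and propose as future work the extension to systems that violate Brockett's condition \cite{Br83}. This raises a question that precedes any particular design: how close to the optimal cost can a tracking system, or any other continuous controller, come for such a system?

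Stabilization alone is well understood when $f=0$. Although no continuous static feedback may exist, time-periodic feedback stabilizes every system that satisfies the Lie algebra rank condition \cite{Cor92}. Exponential rates are obtained in \cite{MM,MPS,Zuy}, and faster rates in \cite{GHZ}. The homogeneous designs in \cite{MM,MPS} have a control effort within some constant multiple of the optimum. To the best of our knowledge, the best constant was unknown even for the Brockett integrator. The quantitative form of Brockett's condition in \cite{CJ} concerns a different quantity, the gain of a static feedback.

On the side of optimality, discontinuous and hybrid feedback can be nearly time-optimal \cite{AB,PT}. Examples in which a nearly optimal static feedback has to be discontinuous are recalled in \cite{AB}, and \cite{Cla} relates the discontinuity of optimal feedback to caustics. Smooth feedback laws that approach a semiconcave value function in $L^p$ over the initial states, $p<\infty$, are constructed in \cite{KV}. These works do not determine the worst-case loss when time dependence and memory are allowed.

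This loss is called the \emph{price of continuity} here. The main result, Theorem~\ref{thm:price}, determines it for two classes of driftless systems of step two. The optimal $L^1$ effort has to be multiplied by exactly $\sqrt m$ if $n=m(m+1)/2$, which includes the canonical systems of \cite{Br82}, and by exactly $\sqrt2$ if $m<n\le m+2$. The lower bounds hold for controllers with arbitrary memory, and the matching upper bounds need no memory. For regular nonholonomic systems of any step, the price is shown to exceed one. For systems with drift, a strongly convex cost and a semiconcave value function, Theorem~\ref{thm:gap} shows that continuous controllers can be uniformly nearly optimal only if the optimal static feedback is already continuous away from the origin.

The objective function used for the upper bound is known from the study of distances on step-two groups \cite{Gav,Li}. What is added here is its use in a continuous feedback, together with small probing motions. The lower bound is a Borsuk--Ulam argument. It is related to the topology of energy sublevel sets in horizontal path spaces, which is studied in \cite{AGL}.

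Section~\ref{sec:setting} defines the controllers and the costs. Section~\ref{sec:main} contains the results and their proofs. The Brockett integrator is worked out in Section~\ref{sec:case}, and Section~\ref{sec:concl} lists what remains open.

Notation: $\norm{\cdot}$ is the Euclidean norm of a vector and the spectral norm of a matrix. The imaginary unit is $\im$, and $w^*$ is the conjugate transpose of $w$.

\section{PROBLEM SETTING}\label{sec:setting}

Controllers are described only through the trajectories that they produce.

\begin{dfn}[Continuous controller]\label{def:ctrl}
A continuous controller on $X\subset\R^n$ assigns to each $\xi\in X$ a locally integrable input $u(\cdot\,;\xi)$ such that the solution $x(t;\xi)$ of \eqref{eq:sys} exists for all $t\ge0$, is continuous in $(t,\xi)$, and tends to zero as $t\to\infty$, uniformly on compact subsets of $X$.
\end{dfn}

This covers every static, time-varying or dynamic feedback with continuous right-hand side, continuous initialization and forward unique solutions, provided that the state converges locally uniformly. Tracking systems \eqref{eq:tracking} with these properties are a special case.

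Two settings are considered. The first allows a drift and has the value function
\[
 V(\xi):=\inf\Big\{\int_0^\infty J(u,x)\,dt:\ x(0)=\xi,\ x(t)\to0\Big\}.
\]

\begin{asm}\label{asm:cost}
The function $J\ge0$ is twice continuously differentiable and uniformly strongly convex in $u$, with $J(0,0)=0$ and $J(u,x)>0$ for $x\ne0$. The function $V$ is finite, continuous, positive definite, radially unbounded, and locally semiconcave on $\R^n\setminus\{0\}$.
\end{asm}

The following properties of semiconcave functions are used \cite[Ch.~3]{CS}. For $x\neq0$, the superdifferential $D^+V(x)$ is the convex hull of the limits of gradients of $V$ at points tending to $x$. It is compact and upper semicontinuous in $x$, and the derivative of $V$ in a direction $v$ is $\min\{\zeta^\top v:\zeta\in D^+V(x)\}$. A point $p\ne0$ is called a \emph{switching point} if $g(p)^\top D^+V(p)$ has more than one element. At all other points $x\neq0$, the feedback
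\begin{equation}\label{eq:kstar}
 \kappa^\star(x):=\argmin_{u\in\R^m}\ \big\{J(u,x)+\zeta^\top g(x)u\big\},\qquad \zeta\in D^+V(x),
\end{equation}
does not depend on $\zeta$.

The second setting is that of nonholonomic systems. It makes no assumption on a value function.

\begin{asm}\label{asm:nh}
It holds that $f=0$, $g$ is smooth, and $\operatorname{rank}g(0)=m<n$. For each $k$, the Lie brackets of length at most $k$ of the columns of $g$ span a space of constant dimension near the origin. For some $k$ this space is $\R^n$. The least such $k$ is called the step.
\end{asm}

For step two, the constancy of the dimensions is automatic and $n\le m(m+1)/2$. Let $d(\xi,\xi')$ be the infimum of $\int\norm u\,dt$ over all inputs that steer $\xi$ to $\xi'$, and let $d(\xi):=d(\xi,0)$. Then $d(\xi)^2/\tau$ is the least energy $\int_0^\tau\norm u^2dt$ needed to reach the origin at time $\tau$. A smooth positive definite weight on $u$ can be absorbed in $g$.

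\begin{dfn}[Price of continuity]
Under Assumption~\ref{asm:nh}, the price of continuity is
\[
 \Pi:=\inf\ \limsup_{\xi\to0}\frac{L(\xi)}{d(\xi)},\qquad L(\xi):=\int_0^\infty\norm{u(t;\xi)}\,dt,
\]
where the infimum is taken over all continuous controllers on neighborhoods of the origin.
\end{dfn}

The analysis relies on the nilpotent approximation \cite{Bel,Jea}. Under Assumption~\ref{asm:nh}, there are local coordinates and a Carnot group structure on $\R^n$, with identity $0$ and dilations $\delta_h$, that have the following properties. The rescaled state $\delta_{1/h}x$ and the rescaled input $u/h$ satisfy a system $\dot x=g^h(x)u$ with distance $d^h(\xi,\xi')=d(\delta_h\xi,\delta_h\xi')/h$, and
\begin{equation}\label{eq:nil}
 g^h\to\hat g,\qquad d^h\to\hat d\qquad\text{locally uniformly as }h\to0.
\end{equation}
The columns of $\hat g$ are left-invariant fields that span the first layer. Their distance $\hat d$ is continuous, left-invariant and homogeneous of degree one. Its closed balls are compact, and it is attained by minimizing curves. For step two, the limit system is
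\begin{equation}\label{eq:two}
 \dot y=u,\qquad\dot z=b(y,u),\qquad x=(y,z)\in\R^m\times\R^N,\quad N:=n-m,
\end{equation}
where $b$ is bilinear and skew-symmetric, and its values span $\R^N$. In this case $\delta_h(y,z)=(hy,h^2z)$, and the group law is $(y,z)(y',z')=(y+y',z+z'+b(y,y'))$.

\section{MAIN RESULTS}\label{sec:main}

First it is shown that a cost gap exists for general input-affine systems. Then a feedback for \eqref{eq:two} is constructed, and finally its cost is compared with lower bounds that hold for all continuous controllers.

\subsection{Cost gap for input-affine systems}

A continuous controller cannot avoid a given state, however unfavorable that state is.

\begin{lem}[Unavoidable states]\label{lem:pass}
Let $U\subset\R^n$ be open and bounded, and let $p\in U\setminus\{0\}$. For every continuous controller on $\overline U$, there are $\xi\in\partial U$ and $t>0$ with $x(t;\xi)=p$.
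\end{lem}

\begin{proof}
Otherwise the Brouwer degree $\deg(x(t;\cdot),U,p)$ is defined for all $t\ge0$ and is constant. It equals one at $t=0$. For large $t$ it equals zero, because $p\notin x(t;\overline U)$.
\end{proof}

\begin{thm}[Cost gap]\label{thm:gap}
Consider \eqref{eq:sys} and let Assumption~\ref{asm:cost} hold.
\begin{enumerate}
\item[(i)] If $p$ is a switching point, then there is $c>0$ such that, for all small $R>0$, every continuous controller on the ball $\norm{x-p}\le R$ has cost at least $V(\xi)+cR$ for some $\xi$ in this ball.
\item[(ii)] If a neighborhood of the origin contains no switching point, then $\kappa^\star$ is continuous there for $x\ne0$. With $\kappa^\star(0):=0$, it is locally asymptotically stabilizing and optimal. Moreover, Brockett's condition holds: for every neighborhood $X$ of the origin, the set $\{f(x)+g(x)u:x\in X,\ u\in\R^m\}$ is a neighborhood of the origin.
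\end{enumerate}
In particular, if Brockett's condition fails, then the gap in (i) occurs in every neighborhood of the origin.
\end{thm}

\begin{proof}
The proof has three parts.

\underline{Part 1:} Hamilton--Jacobi equation.
Define the continuous function
\[
 H(x,\zeta):=\min_u\big\{J(u,x)+\zeta^\top(f(x)+g(x)u)\big\}.
\]
Suppose that $H(p,\zeta)>0$. For $x$ near $p$, the expression in braces is bounded below by a positive constant and grows at least quadratically in $u$. It is therefore at least $2c\norm{f(x)+g(x)u}$ for some $c>0$. Every trajectory from a point $a$ to a point $a'$ that stays near $p$ thus satisfies
\begin{equation}\label{eq:local}
 \int J\,dt\ge2c\norm{a'-a}-\zeta^\top(a'-a).
\end{equation}
Now let $V$ be differentiable at $p\ne0$ with gradient $\zeta$. Dynamic programming with constant inputs gives $H(p,\zeta)\ge0$. Suppose that $H(p,\zeta)>0$, and split any trajectory from $p$ to the origin at its first point $a'$ with $\norm{a'-p}=R$. By \eqref{eq:local}, its cost is at least $2cR-\zeta^\top(a'-p)+V(a')=V(p)+2cR-o(R)$. For small $R$ this contradicts the definition of $V$. Hence $H(p,\zeta)=0$, and by continuity this holds for all limits of gradients at all $p\ne0$.

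\underline{Part 2:} Statement (i).
There are two limits of gradients $\zeta_1,\zeta_2$ at $p$ with $g(p)^\top\zeta_1\ne g(p)^\top\zeta_2$. The functions $J(u,p)+\zeta_j^\top(f(p)+g(p)u)$ both have minimum zero, and their unique minimizers differ. Therefore $\zeta:=(\zeta_1+\zeta_2)/2\in D^+V(p)$ satisfies $H(p,\zeta)>0$.

By Lemma~\ref{lem:pass}, the trajectory from some $\xi$ with $\norm{\xi-p}=R$ reaches $p$. Let $a$ be its last point on this sphere before it does so. Splitting the trajectory at $a$ and $p$, and using \eqref{eq:local} on the middle piece, shows that its cost is at least
\[
 \big[V(\xi)-V(a)\big]+\big[2cR+\zeta^\top(a-p)\big]+V(p)\ge V(\xi)+2cR-o(R).
\]
The inequality follows from $\zeta\in D^+V(p)$, and the term $o(R)$ does not depend on the controller.

\underline{Part 3:} Statement (ii).
The map $g^\top D^+V$ is single-valued and upper semicontinuous, so it is continuous, and so is $\kappa^\star$. By Part~1, the identity $\zeta^\top(f+g\kappa^\star)=-J(\kappa^\star,x)$ holds for all limits of gradients, and hence on $D^+V(x)$. Thus $\dot V=-J(\kappa^\star,x)<0$ along every closed-loop solution as long as $x\ne0$. This gives asymptotic stability and optimality.

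Multiply $f+g\kappa^\star$ by a function that is positive for $x\ne0$ and vanishes fast enough at the origin. The result is a continuous vector field with an asymptotically stable equilibrium. Such a field has degree $(-1)^n$ on small spheres \cite[Sec.~11.1]{Cor07}, so the same is true of $f+g\kappa^\star$. If $\kappa$ is any continuous extension of $\kappa^\star$ from such a sphere to the ball, then the image of $f+g\kappa$ contains a neighborhood of the origin.
\end{proof}

\subsection{Time-varying objective function}

Consider now system \eqref{eq:two}. For $\lambda\in\R^N$, define the skew-symmetric matrix $\Lambda=\Lambda(\lambda)$ and the matrix $\Omega$ by
\[
 \lambda^\top b(y,u)=2\pi\,u^\top\Lambda y,\qquad\Omega:=(\Lambda^\top\Lambda)^{1/2}.
\]
The linear map $\lambda\mapsto\Lambda$ is injective, so
\[
 \nu(z):=\max\{\lambda^\top z:\norm{\Lambda(\lambda)}\le1\}
\]
is a norm on $\R^N$. For $\norm\Lambda<1$ and a remaining time $s\in(0,1]$, let $P:=\pi\Omega\cot(\pi s\Omega)$ and
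\begin{equation}\label{eq:phi}
 \varphi(\lambda,x,s):=y^\top Py+\lambda^\top z,\qquad K(\lambda,x,s):=-(P+\pi\Lambda)y.
\end{equation}
Here and below, even analytic functions of $\Omega$ are defined by their power series, so they are smooth in $\lambda$. For $s=1$, the function $\varphi$ is, up to scaling of $\lambda$, the reference function of \cite{Li}.

The matrices $P$ and $\Lambda$ commute, and $\partial_sP=-P^2-\pi^2\Omega^2$. With $s=s_0-t$, every solution of \eqref{eq:two} therefore satisfies
\begin{equation}\label{eq:square}
 \norm u^2+\frac{d}{dt}\varphi(\lambda,x,s)=\norm{u-K(\lambda,x,s)}^2.
\end{equation}
If a square integrable input yields $y(s_0)=0$, then $y^\top Py\to0$ as $t\to s_0$, because $\norm P=O(1/s)$ and $\norm y^2=o(s)$. For such inputs,
\begin{equation}\label{eq:ident}
 \int_0^{s_0}\norm u^2dt+\lambda^\top z(s_0)=\varphi(\lambda,x(0),s_0)+\int_0^{s_0}\norm{u-K}^2dt.
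\end{equation}
In particular, one recovers the known bounds \cite[Thm.~2.1]{Li}
\begin{equation}\label{eq:dual}
 \varphi(\lambda,x,1)\le\hat d(x)^2,\qquad\nu(z)\le\hat d\big((0,z)\big)^2.
\end{equation}

The solution for $u=K(\lambda,x,s_0-t)$ is called the \emph{$\lambda$-arc}. It is given by
\begin{equation}\label{eq:arc}
 y(t)=e^{-\pi t\Lambda}\,\frac{\sin(\pi(s_0-t)\Omega)}{\sin(\pi s_0\Omega)}\,y(0),\qquad
 \norm{u(t)}\equiv\ell:=\Big\lVert\frac{\pi\Omega}{\sin(\pi s_0\Omega)}\,y(0)\Big\rVert,
\end{equation}
and ends at a point $(0,z^+)$ at time $s_0$. By \eqref{eq:ident}, $\varphi$ is a minimum of affine functions of $\lambda$, and the minimum is attained by the $\lambda$-arc. Hence $\varphi$ is concave in $\lambda$, and
\begin{equation}\label{eq:grad}
 \nabla_\lambda\varphi(\lambda,x(0),s_0)=z^+.
\end{equation}
The feedback is based on the convex program
\begin{equation}\label{eq:prog}
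 \max_{\lambda\in\R^N}\ \varphi(\lambda,x,s)\qquad\text{s.t.}\quad\norm{\Lambda(\lambda)}\le1-\eta,
\end{equation}
with a margin $\eta\in(0,1)$.

\begin{lem}[Steering feedback]\label{lem:steer}
The vector $K^\star(x,s):=K(\lambda,x,s)$ is the same for all maximizers $\lambda$ of \eqref{eq:prog}. It is continuous in $(x,s)$, and $K^\star(\delta_hx,s)=hK^\star(x,s)$. System \eqref{eq:two} with $u=K^\star(x,1-t)$ has a unique solution on $[0,1)$, namely the $\lambda$-arc of any maximizer $\lambda$ at $(x(0),1)$. This arc satisfies
\begin{equation}\label{eq:kkt}
 \lambda^\top z^+=(1-\eta)\nu(z^+),\qquad\ell^2+(1-\eta)\nu(z^+)=\varphi(\lambda,x(0),1).
\end{equation}
\end{lem}

\begin{proof}
Let $\lambda$ be a maximizer at $(x,s_0)$. By \eqref{eq:grad} and first-order optimality, $\lambda'^\top z^+\le\lambda^\top z^+$ for all feasible $\lambda'$. Together with \eqref{eq:ident}, this gives \eqref{eq:kkt}.

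Let $\lambda'$ be another maximizer, and apply \eqref{eq:ident} with multiplier $\lambda'$ to the $\lambda$-arc. The left-hand side is at most $\varphi(\lambda,x,s_0)=\varphi(\lambda',x,s_0)$, so the last integral vanishes. At $t=0$ this means that $K(\lambda,x,s_0)=K(\lambda',x,s_0)$. Continuity follows because the feasible set is compact and limits of maximizers are maximizers. Homogeneity follows from $\varphi(\lambda,\delta_hx,s)=h^2\varphi(\lambda,x,s)$.

Let $x(t)$ be any closed-loop solution, and let $W(t)$ be the optimal value of \eqref{eq:prog} at $(x(t),1-t)$. The function $W$ is locally Lipschitz. Where it is differentiable, its derivative equals that of $\varphi$ with a current maximizer held fixed, which is $-\norm u^2$ by \eqref{eq:square}. For a maximizer $\lambda$ at $t=0$, \eqref{eq:square} now yields
\[
 \int_0^t\norm{u-K(\lambda,x,1-t')}^2dt'=\varphi(\lambda,x(t),1-t)-W(t)\le0.
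\]
Thus $x(t)$ is the $\lambda$-arc. Since a solution exists by Peano's theorem and the arc is bounded, the solution extends to $[0,1)$.
\end{proof}

\subsection{Construction of the feedback}

The feedback $K^\star$ vanishes for $y=0$, so it cannot stabilize on its own. It is therefore alternated with small displacements of $y$ in
\begin{equation}\label{eq:r}
 r:=\min\{m-1,\lceil N/2\rceil\}
\end{equation}
directions, which are provided by the next lemma.

\begin{lem}[Probing directions]\label{lem:dir}
There are a compact set $E$ of orthonormal pairs $(a,a')$ in $\R^m$ and unit vectors $e_1,\dots,e_r\in\R^m$ such that
\begin{equation}\label{eq:hull}
 \{z:\nu(z)\le1\}=\operatorname{conv}\{b(a,a')/(2\pi):(a,a')\in E\},
\end{equation}
and no pair in $E$ spans a plane that is orthogonal to all $e_j$. If $N\le2$, then $r=1$ and the admissible vectors $e_1$ are dense in the unit sphere.
\end{lem}

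\begin{proof}
The norm $\norm\Lambda$ is the maximum of $a'^\top\Lambda a=\lambda^\top b(a,a')/(2\pi)$ over all orthonormal pairs. So \eqref{eq:hull} holds if all pairs are allowed, and every extreme point of the unit ball of $\nu$ comes from a pair.

The extreme points form a semialgebraic subset of the boundary of this ball, which has dimension $N-1$. Choose one pair for each of them by a semialgebraic selection, and let $E$ be the closure of the set of chosen pairs. Then \eqref{eq:hull} holds. Semialgebraic maps and closures do not increase dimension, so $\dim E\le N-1$; see \cite[Ch.~4 and 6]{vdD} for these facts.

The tuples $(e_1,\dots,e_r)\in\R^{rm}$ that are orthogonal to some pair in $E$ form a semialgebraic set of dimension at most $N-1+r(m-2)$. If $2r\ge N$, this is less than $rm$, so the complement is dense, and its elements can be normalized. If $r=m-1$, any linearly independent unit vectors can be used.
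\end{proof}

Let $\eps>0$ be small and put $\eta:=\eps^{r+2}$. Divide $[0,1]$ into steering slot $0$, followed by probing slot $j$ and steering slot $j$ for $j=1,\dots,r$. Probing slots have length $\eps$, and steering slots have length $(1-r\eps)/(r+1)$. On each slot, choose a continuously differentiable clock $\theta$ that increases from $0$ to $1$. Its derivative vanishes at both ends, is positive in between, and is at most $1+\eps$ divided by the length of the slot. The proposed feedback has period one and is given by
\begin{equation}\label{eq:fb}
 \kappa_\eps(x,t):=\begin{cases}
 \dot\theta\,\eps^j\,\hat d(x)\,e_j&\text{in probing slot }j,\\[2pt]
 (1-\eta)\,\dot\theta\,K^\star\big(x,1-(1-\eta)\theta\big)&\text{in steering slots.}
 \end{cases}
\end{equation}
It is continuous and satisfies $\kappa_\eps(\delta_hx,t)=h\kappa_\eps(x,t)$.

\begin{lem}[One period]\label{lem:period}
For $\xi\neq0$, system \eqref{eq:two} with feedback \eqref{eq:fb} has a unique solution on $[0,1]$, and
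\begin{equation}\label{eq:period}
 \int_0^1\norm u^2dt\le\big(r+1+O(\eps)\big)\hat d(\xi)^2,\qquad\hat d(x(1))\le O(\sqrt\eps)\,\hat d(\xi).
\end{equation}
The implied constants are independent of $\xi$ and $\eps$.
\end{lem}

\begin{proof}
By homogeneity, assume that $\hat d(\xi)=1$. The proof has three parts.

\underline{Part 1:} Description of the solution.
Let $\bar x_j=(\bar y_j,\bar z_j)$ and $x_j=(y_j,z_j)$ be the states at the beginning and at the end of steering slot $j$. By Lemma~\ref{lem:steer}, the solution in this slot is unique. It follows a $\lambda_j$-arc of length $\ell_j$ with endpoint $(0,z_j^+)$, and omits the final piece of length $\eta\ell_j$. By \eqref{eq:dual} and \eqref{eq:kkt}, $\ell_j\le\hat d(\bar x_j)$.

In probing slot $j$, the state is $x_{j-1}+\alpha\,(e_j,b(y_{j-1},e_j))$ with $d\alpha/d\theta=\eps^j\hat d(x)$. Since $\hat d$ is $1$-Lipschitz in $\alpha$, the solution is again unique. The total displacement $\alpha_j$ satisfies
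\begin{equation}\label{eq:alpha}
 \tfrac12\eps^j\hat d(x_{j-1})\le\alpha_j\le2\eps^j\hat d(x_{j-1}).
\end{equation}
No slot increases $\hat d$ by more than a factor of two. Hence all states and all $\ell_j$ are $O(1)$, $\alpha_j=O(\eps)$, and $\alpha_l=O(\eps\alpha_j)$ for $l>j$. Furthermore, $y_j=O(\eta)$ and $z_j=z_j^+ +O(\eta)$ for $j\ge0$, and
\[
 \bar y_j=\alpha_je_j+O(\eta),\qquad\bar z_j=z_{j-1}+O(\eta)\qquad\text{for }j\ge1.
\]

\underline{Part 2:} Energy.
By \eqref{eq:dual} and \eqref{eq:kkt}, $\ell_0^2+\nu(z_0)\le1+O(\eta)$. Since $P\preceq I$ for $s=1$, it holds that $\varphi(\lambda,x,1)\le\norm y^2+\nu(z)$. For $j\ge1$, \eqref{eq:kkt} therefore gives
\begin{equation}\label{eq:budget}
 \ell_j^2+\nu(z_j)\le\nu(z_{j-1})+O(\alpha_j+\eta).
\end{equation}
Summation yields $\sum_j\ell_j^2\le1+O(\eps)$. Steering slot $j$ uses energy at most $\ell_j^2\max\dot\theta\le(r+1+O(\eps))\ell_j^2$, and each probing slot uses energy $O(\eps)$. This proves the first inequality in \eqref{eq:period}.

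\underline{Part 3:} Contraction.
If $\hat d(x_{j-1})\le\eps$ for some $j\in\{1,\dots,r\}$, then $\hat d(x_r)=O(\eps)$ and the claim holds. Otherwise \eqref{eq:alpha} gives $\eta\le2\eps\alpha_j$ for all $j$, which is assumed from now on.

The segment from $0$ to $\bar y_l$ does not change $z$. Followed by the complete $\lambda_l$-arc, it forms a loop in $\R^m$ of length $\norm{\bar y_l}+\ell_l$ that changes $z$ by $z_l^+-\bar z_l$. The second inequality in \eqref{eq:dual} thus yields
\begin{equation}\label{eq:loop}
 \nu(z_{l-1}-z_l)\le\ell_l^2+O(\alpha_l+\eta),\qquad l\ge1.
\end{equation}
Fix $j\ge1$. By \eqref{eq:kkt}, $\nu(z_j)-\lambda_j^\top z_j=O(\eta)$. For $l>j$, inequalities \eqref{eq:budget} and \eqref{eq:loop} give
\begin{align*}
 \nu(z_l)-\lambda_j^\top z_l&\le\nu(z_l)+\nu(z_{l-1}-z_l)-\lambda_j^\top z_{l-1}\\
 &\le\nu(z_{l-1})-\lambda_j^\top z_{l-1}+O(\eps\alpha_j).
\end{align*}
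Consequently,
\begin{equation}\label{eq:defect}
 \nu(z_r)-\lambda_j^\top z_r=O(\eps\alpha_j).
\end{equation}

Consider the Hermitian matrix $A_j:=I-\im\Lambda(\lambda_j)\succeq\eta I$. An eigenvector of $\im\Lambda$ with eigenvalue $\omega$ is an eigenvector of $\Omega$ with eigenvalue $\abs\omega$. For $\abs\omega<1$, the product formula for the sine gives $\sin(\pi\omega)/(\pi\omega)\le1-\omega^2\le2(1-\omega)$. By \eqref{eq:arc}, it follows that $\norm{A_j^{-1}\bar y_j}\le2\ell_j$. Since $\bar y_j=\alpha_je_j+O(\eta)$ and $\norm{A_j^{-1}}\le1/\eta$,
\begin{equation}\label{eq:resolvent}
 e_j^\top A_j^{-1}e_j=O(1/\alpha_j).
\end{equation}

By \eqref{eq:hull}, $z_r=\sum_kc_k\,b(a_k,a_k')/(2\pi)$ with $(a_k,a_k')\in E$, $c_k\ge0$ and $\sum_kc_k=\nu(z_r)$. The vectors $v_k:=(a_k+\im a_k')/\sqrt2$ satisfy $v_k^*A_jv_k=1-a_k'^\top\Lambda(\lambda_j)a_k$. Hence $\sum_kc_kv_k^*A_jv_k$ is the left-hand side of \eqref{eq:defect}. The Cauchy--Schwarz inequality and \eqref{eq:resolvent} give
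\[
 \sum_kc_k\abs{v_k^*e_j}^2\le\big(e_j^\top A_j^{-1}e_j\big)\sum_kc_k\,v_k^*A_jv_k=O(\eps).
\]
By Lemma~\ref{lem:dir} and compactness, $\sum_j\abs{v_k^*e_j}^2$ is bounded below by a positive constant that depends only on $E$ and the $e_j$. Summing over $j$ yields $\nu(z_r)=O(\eps)$. Together with $y_r=O(\eta)$ and the homogeneity of $\hat d$, this gives $\hat d(x_r)=O(\sqrt\eps)$.
\end{proof}

\subsection{Price of continuity}

The main theorem bounds the price from both sides. The bounds coincide for the smallest and for the largest state dimensions of step two.

\begin{thm}[Price of continuity]\label{thm:price}
Consider \eqref{eq:sys} and let Assumption~\ref{asm:nh} hold. Then $\Pi>1$. If the step is two, then also the following statements hold.
\begin{enumerate}
\item[(i)] $\Pi^2\le\min\{m,\,1+\lceil(n-m)/2\rceil\}$.
\item[(ii)] If $n\le m+2$, then $\Pi=\sqrt2$.
\item[(iii)] If $n=m(m+1)/2$, then $\Pi=\sqrt m$.
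\end{enumerate}
The bound in (i) is approached by continuous time-periodic feedback laws $u=\kappa(x,t)$ that are smooth for $x\ne0$, vanish at $x=0$, and make the origin locally uniformly asymptotically stable, with exponential decay of $d(x(t))$. For system \eqref{eq:two}, stability and the cost bound hold globally.
\end{thm}

\begin{proof}
The proof has four parts. The first gives the upper bounds, and the others give the lower bounds.

\underline{Part 1:} Upper bound.
Let $\beta\in(0,1)$. Lemma~\ref{lem:transfer} in the appendix provides a feedback with the stated regularity such that, for all $\xi$ near the origin,
\begin{equation}\label{eq:true}
 \int_0^1\norm u^2dt\le(r+1+\beta)\,d(\xi)^2,\qquad d(x(1))\le\beta\,d(\xi).
\end{equation}
It also shows that $d$ grows by at most a constant factor within a period. Iteration gives the stability claims, and the Cauchy--Schwarz inequality gives $L(\xi)\le\sqrt{r+1+\beta}\;d(\xi)/(1-\beta)$. Letting $\beta\to0$ yields $\Pi^2\le r+1$. This is (i), and it implies the upper bounds in (ii) and (iii).

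For the remaining parts, fix a continuous controller and a number $C\ge1$ with $L(\xi)\le Cd(\xi)$ for all small $\xi\ne0$. Since $d(x(t;\xi))\le L(\xi)$, continuity gives $x(t;0)=0$ and hence $L(0)=0$. Rescaling yields continuous controllers for $\dot x=g^h(x)u$. By \eqref{eq:nil}, their efforts satisfy
\begin{equation}\label{eq:scaled}
 L^h(\xi)\le C\hat d(\xi)+o(1)\qquad\text{as }h\to0,
\end{equation}
uniformly on bounded sets. Again by \eqref{eq:nil}, their trajectories from a bounded set remain in a bounded set that is independent of $h$.

\underline{Part 2:} Strict gap in any step.
Choose $p$ in the last layer of the Carnot group with $\hat d(p)=1$. This element is central. Let
\[
 \mu:=\max\{\hat d(pq):\hat d(q)=1\}\le2.
\]
Apply Lemma~\ref{lem:pass} to the rescaled controller and $U=\{pq:\hat d(q)<1\}$. The trajectory from some $\xi\in\partial U$ passes through $p$, so $L^h(\xi)\ge d^h(\xi,p)+d^h(p,0)=2+o(1)$. By \eqref{eq:scaled}, $C\mu\ge2$, and therefore
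\begin{equation}\label{eq:mu}
 \Pi\ge2/\mu.
\end{equation}

Suppose that $\hat d(pq)=2$ for some $q$ with $\hat d(q)=1$. Take minimizing curves with unit speed from $0$ to $q$ and from $0$ to $p$. Cut the first at an interior Lebesgue point of its input, where the input has a value $v\ne0$. This gives a factorization $q=q_1q_2$. The input of the second curve is not almost everywhere parallel to $v$, because $p$ is not in the first layer. Cut this curve at an interior Lebesgue point with a value not parallel to $v$, which gives $p=p_1p_2$.

Since $p$ is central, $p_2p_1=p_1^{-1}pp_1=p$ and $pq=q_1p_2p_1q_2$. Concatenating the four pieces in this order gives a curve of length $2$ from $0$ to $pq$, which is thus minimizing. At the point $q_1$, its one-sided derivatives exist and are linearly independent. By the theorem of Hakavuori and Le Donne \cite{HL}, no sub-Riemannian minimizer has such a corner. Hence $\mu<2$ and $\Pi>1$.

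\underline{Part 3:} Lower bound in (ii).
Let $N\le2$, and let $y$ be orthogonal to none of the planes spanned by pairs in $E$. By Lemma~\ref{lem:dir}, such $y$ are dense. By compactness, the squared norms of the projections of $y$ onto these planes are at least some $c>0$.

Let $\omega:=\norm{\Lambda(\lambda)}\in[1/2,1)$. By \eqref{eq:hull}, some pair in $E$ satisfies $a'^\top\Lambda a=\omega$. Then $\Lambda a=\omega a'$ and $\Lambda a'=-\omega a$, so its plane lies in the eigenspace of $\Omega$ for $\omega$. It follows that
\[
 \varphi(\lambda,(y,z),1)\le\norm y^2+c\,\pi\omega\cot(\pi\omega)+\nu(z),
\]
which tends to $-\infty$ as $\omega\to1$. Thus, for every $z$, the function $\varphi$ has a maximizer in the open set $\norm\Lambda<1$. By \eqref{eq:grad}, the corresponding arc ends at the origin. Together with \eqref{eq:ident} and \eqref{eq:dual}, this gives $\hat d((y,z))^2=\max_\lambda\varphi(\lambda,(y,z),1)$; compare \cite{Li,LZ}. Consequently,
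\[
 \hat d\big((y,z+z')\big)^2\le\hat d\big((y,z)\big)^2+\nu(z')\le\hat d\big((y,z)\big)^2+\hat d\big((0,z')\big)^2.
\]
By continuity, this holds for all $y$. Taking $p=(0,z')$ gives $\mu\le\sqrt2$, and \eqref{eq:mu} gives $\Pi\ge\sqrt2$.

\underline{Part 4:} Lower bound in (iii).
The aim is to find a curve of length about $2\pi C$ that encloses the area $\pi$, but is split into $m$ loops of equal length.

After a linear change of coordinates, $z$ is a skew-symmetric $m\times m$ matrix and $b(y,u)=\frac12(yu^\top-uy^\top)$. For a closed curve $y$ and an orthonormal pair $(a,a')$, the number $a^\top\big(\int b(y,\dot y)\,dt\big)a'$ is the signed area of the projection of the curve onto the plane of the pair.

Write the points of the unit sphere $S\subset\C^m$ as $w=(a+\im a')/\sqrt2$ with $a,a'\in\R^m$. Then $w^\top w=0$ holds if and only if $(a,a')$ is orthonormal. For $w\in S$ and $s\in[0,1]$, define
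\begin{align*}
 \gamma_w(s)&:=a\,(\cos2\pi s-1)+a'\sin2\pi s,\\
 \xi(w,s)&:=\Big(\gamma_w(s),\ -\int_s^1b(\gamma_w,\dot\gamma_w)\,dt\Big).
\end{align*}
The curve $\xi(w,\cdot)$ solves \eqref{eq:two} and ends at the origin. Its initial point is $(0,2\pi\operatorname{Im}(ww^*))$, which does not change if $w$ is multiplied by a complex number of modulus one. If $w^\top w=0$, then $\gamma_w$ is a unit circle, and $\hat d(\xi(w,s))\le2\pi(1-s)$.

Let $y(t;\xi)$ denote the $y$-component of the trajectory of the rescaled controller. For $T>0$ and an integer $M$, let $\Gamma_{w,s}$ be the closed polygon in $\R^m$ with the successive vertices
\[
 \gamma_w(ks/M)\quad(0\le k\le M),\qquad y\big(kT/M;\xi(w,s)\big)\quad(1\le k\le M),\qquad0.
\]
It follows $\gamma_w$ up to $s$ and the controller afterwards. Its vertices are continuous in $(w,s)$.

Let $\beta>0$. Choose $h$ small, then $T$ large, and then $M$ large. It is claimed that, whenever $w^\top w=0$,
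\begin{equation}\label{eq:poly}
 \operatorname{length}(\Gamma_{w,s})\le2\pi C+\beta,\qquad\operatorname{area}(\Gamma_{w,s})\ge\pi-\beta,
\end{equation}
where the area is the signed area of the projection onto the plane of $(a,a')$. Indeed, by \eqref{eq:nil}, the rescaled trajectories satisfy $\dot y=u+o(1)\norm u$ and $\dot z=b(y,\dot y)+o(1)\norm u$ as $h\to0$. Consider $\gamma_w|_{[0,s]}$ followed by the whole curve $y(\cdot\,;\xi(w,s))$. By \eqref{eq:scaled}, its length is at most $2\pi s+2\pi C(1-s)+o(1)\le2\pi C+o(1)$. Since $z(t)\to0$, its area differs by $o(1)$ from the area $\pi$ of $\gamma_w$. The convergence to the origin is uniform in $(w,s)$, so replacing the part after time $T$ by a segment changes the area arbitrarily little. Inscribing the polygon changes the area by at most a constant times the length times the largest diameter of a replaced arc, and this diameter tends to zero uniformly as $M\to\infty$. Neither operation increases the length. This proves \eqref{eq:poly}.

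Parametrize $\Gamma_{w,s}$ on $[0,1]$, linearly on each of its $2M+1$ edges. Give each edge a time proportional to its length plus $\beta/(2M+1)$. Then $\Gamma_{w,s}(t)$ is continuous in $(w,s,t)$, and its speed is at most $2\pi C+2\beta$ if $w^\top w=0$. Define the homotopy $G_s:S\to\C^m$ by
\[
 G_s(w):=\Big(w^*\Gamma_{w,s}\big(\tfrac1m\big),\ \dots,\ w^*\Gamma_{w,s}\big(\tfrac{m-1}m\big),\ w^\top w\Big).
\]

Suppose that $G_s(w)\ne0$ for all $(w,s)$. For $s=1$, the controller rests at the origin, so the polygon lies in the convex hull of $\gamma_w$. If $w^\top w=0$, then $\operatorname{Re}(w^*\gamma_w(t))=(\cos2\pi t-1)/\sqrt2\le0$. Hence $G_1/\norm{G_1}$ omits the point $(1,0,\dots,0)\in S$ and is null-homotopic. The same then holds for $G_0/\norm{G_0}$.

For $s=0$, the polygon depends only on $\xi(w,0)$. With $\chi:=e^{2\pi\im/3}$ and $\chi^2=\bar\chi$, it follows that $G_0(\chi w)=\bar\chi\,G_0(w)$. So the complex conjugate of $G_0/\norm{G_0}$ commutes with multiplication by $\chi$. By Dold's form of the Borsuk--Ulam theorem \cite{Dol}, a self-map of a sphere that commutes with a free action of a nontrivial finite group is not null-homotopic. This is a contradiction.

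Therefore $G_s(w)=0$ for some $(w,s)$. Then $(a,a')$ is orthonormal, and the projection of $\Gamma_{w,s}$ onto its plane is at the origin at all times $k/m$. This projection consists of $m$ closed planar curves, each of length at most $(2\pi C+2\beta)/m$. The isoperimetric inequality for signed area and \eqref{eq:poly} give
\[
 \pi-\beta\le m\cdot\frac1{4\pi}\Big(\frac{2\pi C+2\beta}m\Big)^2.
\]
Letting $\beta\to0$ yields $C^2\ge m$.
\end{proof}

The same constants govern a quadratic cost with a user-defined settling time.

\begin{cor}[Energy for a prescribed settling time]\label{cor:energy}
Let the assumptions of Theorem~\ref{thm:price}(ii) or (iii) hold, and let $\tau>0$. Over all continuous controllers near the origin with $x(\tau;\xi)\equiv0$, the infimum of
\[
 \limsup_{\xi\to0}\ \frac{\int_0^\tau\norm{u(t;\xi)}^2dt}{d(\xi)^2/\tau}
\]
equals $2$ in case (ii) and $m$ in case (iii).
\end{cor}

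\begin{proof}
Set $u=0$ after time $\tau$. Then $\tau\int_0^\tau\norm u^2dt\ge L(\xi)^2$, so the infimum is at least $\Pi^2$. Conversely, rescale time so that period $k=0,1,\dots$ of the feedback in \eqref{eq:true} lasts $\tau(1-\beta)\beta^k$. The state reaches the origin at time $\tau$, uniformly in $\xi$. The energy is at most
\[
 \sum_{k\ge0}\frac{(r+1+\beta)\beta^{2k}d(\xi)^2}{\tau(1-\beta)\beta^k}=\frac{r+1+\beta}{(1-\beta)^2}\cdot\frac{d(\xi)^2}\tau.
\]
Let $\beta\to0$ and use $r+1=\Pi^2$.
\end{proof}

The gain of this last feedback is unbounded as $t\to\tau$, although the input is bounded along every solution that starts at $t=0$.

\section{CASE STUDY AND DISCUSSION}\label{sec:case}

Consider the Brockett integrator
\[
 \dot y_1=u_1,\qquad\dot y_2=u_2,\qquad\dot z=\tfrac12(y_1u_2-y_2u_1).
\]
Let $Q$ be the rotation by $\pi/2$ and write $\lambda=4\pi\omega$. Then $\Lambda=\omega Q$, $\nu(z)=4\pi\abs z$ and $r=1$. Program \eqref{eq:prog} is the scalar concave problem
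\[
 \max_{\abs\omega\le1-\eta}\ \pi\omega\cot(\pi s\omega)\norm y^2+4\pi\omega z,
\]
and its maximizer gives $K^\star=-\pi\omega(\cot(\pi s\omega)I+Q)y$. One period of \eqref{eq:fb} consists of a circular arc, a short segment and a second circular arc.

The worst case can be located analytically. Let $4\pi z(0)=1$ and $\norm{y(0)}=c\eta$ with a fixed $c\in[0,1)$, so that $\hat d(\xi)\to1$ as $\eps\to0$. For $s=1$, the derivative of the objective at $\omega=1-\eta$ tends to $1-c^2>0$. Hence this point is the maximizer, and \eqref{eq:arc} and \eqref{eq:grad} give $\ell_0\to c$ and $\nu(z_0)\to1-c^2$. By \eqref{eq:period}, \eqref{eq:budget} and \eqref{eq:loop}, $\ell_1^2\to1-c^2$. The total effort therefore tends to
\[
 c+\sqrt{1-c^2}.
\]
For $c=0$, the first arc is absent and the second is nearly the optimal circle. For $c$ near one, the roles are exchanged. In between, at $c=1/\sqrt2$, the controller traverses two equal circles and the effort tends to $\sqrt2$. Theorem~\ref{thm:price} shows that no continuous controller has a better worst case.

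The unicycle $\dot x=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)^\top$ also has $m=2$, $n=3$ and step two. For any positive definite input weights, every continuous parking controller thus needs at least $41\,\%$ more than the optimal effort from some initial states arbitrarily close to the target. If the arrival time is prescribed, it asymptotically needs at least twice the optimal energy. No choice of objective function, barrier function or tracking system \eqref{eq:tracking} avoids this, as long as the closed loop satisfies Definition~\ref{def:ctrl}.

These are worst-case statements. The expensive initial states may form a set of small measure, in agreement with the $L^p$ results of \cite{KV}. The hybrid feedback of \cite{PT} is not subject to the bounds, since its trajectories need not depend continuously on the initial state. For the Brockett integrator, $\sqrt2$ is therefore the factor that can be gained in the worst case by allowing discrete decisions.

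\section{CONCLUSION AND OUTLOOK}\label{sec:concl}

Time dependence and memory remove Brockett's obstruction to stabilizing a nonholonomic system, but a gap in the cost remains. For driftless systems of step two, this gap was determined exactly when $n\le m+2$ or $n=m(m+1)/2$. In the latter case it grows without bound with the number of inputs. In both cases, a memoryless feedback based on a convex time-varying program comes arbitrarily close to the best worst-case performance of all continuous controllers.

The exact price remains open for the intermediate dimensions of step two and for higher steps. There, the only lower bound proved here is $\Pi>1$, and it is natural to ask whether $\Pi\ge\sqrt2$ holds for every nonholonomic system. Singular points of the bracket structure and sharp constants for systems with drift are also open.

\section{APPENDIX}

The following lemma transfers Lemma~\ref{lem:period} from the nilpotent approximation to the original system. It rests on the robustness of homogeneous feedback to higher-order terms, an idea used in \cite{MM,MPS}.

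\begin{lem}[Smoothing and higher-order terms]\label{lem:transfer}
Let Assumption~\ref{asm:nh} hold with step two, and let $\beta\in(0,1)$. There is a continuous feedback $\kappa(x,t)$ of period one, smooth for $x\ne0$ and zero for $x=0$, with the following properties near the origin. Closed-loop solutions are unique, $d$ grows by at most a constant factor on time intervals of length one, and \eqref{eq:true} holds. For system \eqref{eq:two}, these properties hold globally.
\end{lem}

\begin{proof}
Choose $\eps$ so that the two factors in \eqref{eq:period} are at most $r+1+\beta/2$ and $\beta/2$. Approximate $\kappa_\eps$ uniformly by a smooth function on the compact manifold $\{\norm y^4+\norm z^2=1\}\times(\R/\mathbb Z)$. Extend this function by $\kappa(\delta_hx,t)=h\kappa(x,t)$ and $\kappa(0,t)=0$. By homogeneity, the rescaled closed loop is $\dot x=g^h(x)\kappa(x,t)$.

As $h$ and the approximation error tend to zero, this right-hand side tends locally uniformly to $\hat g\kappa_\eps$. The limit equation has unique solutions on $[0,1]$ by Lemma~\ref{lem:period}. By the continuous dependence theorem for such equations \cite[Ch.~II, Thm.~3.2]{Har}, the solutions and their inputs converge uniformly on $[0,1]$, and uniformly on the compact set $\hat d(\xi)=1$. Together with $d^h\to\hat d$, this gives \eqref{eq:true} for the rescaled system, for one sufficiently good approximation and all small $h$. Undoing the scaling gives \eqref{eq:true} near the origin. For system \eqref{eq:two}, $g^h=\hat g$ and $d^h=\hat d$, so every $h>0$ is allowed.

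Finally, homogeneity and \eqref{eq:nil} give $\norm{\kappa(x,t)}\le c\,d(x)$ near the origin for some $c>0$. Along a solution, $d$ changes at a rate of at most $\norm u$. It therefore changes by at most a factor $e^c$ in unit time. In particular, no solution reaches or leaves the origin in finite time. Since $\kappa$ is smooth elsewhere, solutions are unique.
\end{proof}

\end{document}
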